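# Maximal tail dependence along a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal tail concordance measure (MTCM) of a $d$-dimensional copula is the maximum of its tail copula over hyperrectangles of unit volume. When the coordinates are consecutive observations of a time series, the maximizer is the most likely threshold profile for a run of $d$ extremes. We determine this profile and the MTCM as $d\to\infty$ for stationary first-order Markov chains whose transition law has an asymptotically dependent scaling limit in the tail. No moment or density assumption is made. The answer involves a single convex function $\kappa$ on $[0,1]$, the logarithm of a normalized Mellin transform of the bivariate tail copula. The exponential rate of the MTCM is the mean of $\kappa$, whereas that of the tail dependence coefficient is the minimum of $\kappa$. The next term in the logarithm of the MTCM is $d^{1/3}$ times the affine length of the graph of $\kappa$, times a universal constant given by the first Airy zero. Away from the ends of the run, every maximizing direction converges on a rescaled logarithmic scale to the centered graph of $\kappa$.

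## 1. Introduction

Joint extremes of $d$ risks with copula $C$ are commonly described by the lower tail copula

$$\Lambda(\boldsymbol x;C)=\lim_{t\downarrow0}\frac{C(t\boldsymbol x)}{t},\qquad \boldsymbol x\in(0,\infty)^d;$$

see Schmidt and Stadtmüller (2006) and Joe et al. (2010). Its diagonal value $\lambda(C)=\Lambda(\boldsymbol 1_d;C)$ is the *tail dependence coefficient* (TDC), which holds all risks to the same threshold.

Furman et al. (2015) and Koike et al. (2023) let two thresholds vary with their product fixed, and Koike et al. (2026a) related the two approaches. Koike et al. (2026b) introduced the multivariate *maximal tail concordance measure* (MTCM)

$$\lambda^*(C)=\max_{\boldsymbol b\in\mathcal B}\Lambda(\boldsymbol b;C),\qquad \mathcal B=\Big\{\boldsymbol b\in(0,\infty)^d:\prod_{j=1}^d b_j=1\Big\},$$

along with its set of maximizers $\mathcal B^*(C)$ and the imbalance index $\xi(\boldsymbol b)=d^{-1}\sum_j(\log b_j)^2$. They showed that the maximum is attained, and found it for survival Marshall–Olkin copulas and for exchangeable Archimax and nested Archimedean copulas with regularly varying generators. In these models one shock or one frailty acts on all coordinates.

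Here we ask what the MTCM and its maximizer look like when the coordinates are points in time. Copula-based Markov chains (Darsow et al., 1992) are standard models for clusters of extremes such as heatwaves (Smith et al., 1997; Winter and Tawn, 2016). If $C_d$ is the copula of $d$ consecutive observations, then $\lambda(C_d)$ concerns a run below a constant threshold. The MTCM allows the episode to build up and subside, at the same average severity on the logarithmic scale.

For a chain with pair copula $C$ that satisfies the usual tail-chain condition (Definition 1), we prove that

$$\log\lambda^*(C_d)=d\int_0^1\kappa(s)\,ds-a\,d^{1/3}\int_0^1\kappa''(s)^{1/3}\,ds+o(d^{1/3}).$$

Here $\kappa$ is an explicit transform of $\Lambda(\cdot;C)$ and $a=2^{-1/3}|a_1|=1.8557\ldots$, where $0>a_1>a_2>\cdots$ are the zeros of the Airy function. We also find the limit shape of all maximizers. Throughout, the threshold tends to zero first and $d$ tends to infinity afterwards. To our knowledge, not even the leading term was known.

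Several ingredients are due to others. The random walk description of a Markov chain near an extreme state goes back to Smith (1992) and Perfekt (1994); see also Resnick and Zeber (2013) and Janssen and Segers (2014). An exponential tilt that varies linearly in time is standard for large deviations of the area under a random walk, where it produces a limit shape of the same kind (Dobrushin and Hryniv, 1996; Perfilev and Wachtel, 2018). The closest result is Theorem 1.6 of Mallein (2015). It gives the Airy term for a time-inhomogeneous walk and one fixed continuous barrier, under bounded variances and exponential moments. We use his division of time into blocks; see also Maillard and Zeitouni (2016).

Two difficulties remain. First, the MTCM is a supremum over all $d$ thresholds, so the barrier may be arbitrarily rough and may depend on $d$. We handle this by closing each block into a circle and averaging over rotations. Second, the variances may blow up at both ends of the run. There we choose the barrier at random, which makes the walk symmetric.

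Section 2 derives the tail copula of the chain and an exact factorization of its MTCM. Section 3 states the main results, Section 4 treats parametric families, and Section 5 concludes. The proofs are in Appendix A.

## 2. The tail copula of a Markov chain

Let $C$ be a bivariate copula and $(U_j)_{j\ge1}$ the stationary first-order Markov chain with $(U_j,U_{j+1})\sim C$. For $d\ge2$, let $C_d$ be the copula of $(U_1,\dots,U_d)$.

**Definition 1 (Tail chain).** We say that $C$ *admits a non-degenerate tail chain* if, for some version of the conditional law of $U_2$ given $U_1=u$, the variable $\log(u/U_2)$ converges weakly in $[-\infty,\infty)$, as $u\downarrow0$, to a variable $Y$ with $\mathbb P(Y>-\infty)>0$.

An atom at $-\infty$ is allowed, so the chain may leave the tail in one step. Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and put $S_j=\sum_{k<j}Y_k$, so that $S_1=0$. Define

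$$\kappa(s)=\log\Big\{s(1-s)\int_0^\infty\Lambda(x,1;C)\,x^{-1-s}\,dx\Big\},\qquad s\in(0,1).\tag{1}$$

A bivariate tail copula is of *Marshall–Olkin (MO) form* if it equals $\min(\alpha_1x_1,\alpha_2x_2)$ with $\alpha_1,\alpha_2\in(0,1]$. Part (i) below is a form of the known tail-chain limit, which we prove for completeness.

**Proposition 1 (Tail copula and basic properties of $\kappa$).** Suppose that $C$ admits a non-degenerate tail chain.

(i) $C_d$ admits the tail copula $\Lambda(\boldsymbol x;C_d)=\mathbb E[\min_{j\le d}x_je^{S_j}]$.

(ii) $\kappa(s)=\log\mathbb E[e^{(1-s)Y}]$ for $s\in(0,1)$. This function is smooth and extends to a continuous, convex, non-positive function on $[0,1]$. With $K=e^{-\min\kappa}$,

$$\kappa''(s)\le K\{s(1-s)\}^{-2},\qquad s\in(0,1).\tag{2}$$

(iii) If $\Lambda(\cdot;C)$ is of MO form, then $\kappa(s)=s\log\alpha_1+(1-s)\log\alpha_2$. Otherwise $\kappa''>0$ on $(0,1)$.

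Moreover, the hypothesis holds whenever $C$ admits a tail copula $\Lambda\not\equiv0$ and $u\mapsto C(u,v)$ is concave for every $v$.

The last statement covers the survival copula of every bivariate extreme value copula other than independence (Garralda Guillem, 2000). It also covers Archimedean copulas whose generator is completely monotone and regularly varying with negative index (see Müller and Scarsini, 2005, for the concavity).

For $s\in(0,1)$, let $\nu_s(dy)=e^{(1-s)y-\kappa(s)}\,\mathbb P(Y\in dy)$. This probability measure on $\mathbb R$ has mean $-\kappa'(s)$ and variance $\kappa''(s)$. Given $d$, let $\zeta_1,\dots,\zeta_{d-1}$ be independent, where $\zeta_k$ is a variable with law $\nu_{k/d}$ minus its mean. Define $\boldsymbol Z,\boldsymbol\mu\in\mathbb R^d$ by

$$Z_j=\sum_{k<j}\zeta_k,\qquad \mu_j=\sum_{k<j}\kappa'(k/d).$$

For a vector $\boldsymbol z$ of any length, let $\bar z$ be the average of its entries and put

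$$D(\boldsymbol z)=\bar z-\min_jz_j .$$

**Proposition 2 (Factorization of the MTCM).** Suppose that $C$ admits a non-degenerate tail chain. For all $d\ge2$ and $\boldsymbol b\in\mathcal B$,

$$\Lambda(\boldsymbol b;C_d)=\exp\Big\{\sum_{k=1}^{d-1}\kappa(k/d)\Big\}\;\mathbb E\,e^{-D(\log\boldsymbol b-\boldsymbol\mu+\boldsymbol Z)}.\tag{3}$$

Hence $\lambda^*(C_d)=R_d\exp\{\sum_{k=1}^{d-1}\kappa(k/d)\}$, where

$$R_d=\max_{\boldsymbol x\in\mathbb R^d}\mathbb E\,e^{-D(\boldsymbol x+\boldsymbol Z)}\qquad\text{and}\qquad-2\Big\{\sum_{k=1}^{d-1}\kappa''(k/d)\Big\}^{1/2}\le\log R_d\le0 .$$

## 3. MTCM for long runs

Write $\bar\kappa=\int_0^1\kappa(s)\,ds$ and $\underline\kappa=\min_{[0,1]}\kappa$.

### 3.1 The value of the MTCM

**Theorem 1 (MTCM for Markov chains).** Suppose that $C$ admits a non-degenerate tail chain. Then, as $d\to\infty$,

$$\log\lambda^*(C_d)=\bar\kappa\,d-a\,d^{1/3}\int_0^1\kappa''(s)^{1/3}\,ds+o(d^{1/3}),\qquad a=2^{-1/3}|a_1|.$$

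The integral is the affine length of the graph of $\kappa$. It is finite by (2), and it vanishes exactly for tail copulas of MO form. The first term is what one would obtain if the thresholds could follow the realized path of the chain. The second is the cost of fixing them in advance.

### 3.2 The maximizing direction

The next result applies to every maximizer, so uniqueness is not needed.

**Theorem 2 (Limit shape).** Suppose that $C$ admits a non-degenerate tail chain. There is a constant $K'$, depending only on $C$, such that for all $d\ge2$, $\boldsymbol b^*\in\mathcal B^*(C_d)$ and $1\le j\le d$,

$$\Big|\frac1d\log b_j^*-\{\kappa(j/d)-\bar\kappa\}\Big|\le K'\big(\varepsilon_j^{1/2}+\varepsilon_j\big),\qquad\varepsilon_j=\frac{d^{1/3}}{\min(j,d+1-j)}.\tag{4}$$

Moreover, for any choice of maximizers, $d^{-2}\xi(\boldsymbol b^*)\to\int_0^1\{\kappa(s)-\bar\kappa\}^2ds$.

The error in (4) is $O(d^{-1/3})$ when $j/d$ stays in a compact subset of $(0,1)$. The limiting profile is convex, and its most extreme threshold lies where $\kappa$ is smallest. By uniqueness of Mellin transforms, this profile determines $\Lambda(\cdot;C)$ up to a constant factor. Together with the rate $\bar\kappa$, it determines $\Lambda(\cdot;C)$ completely.

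### 3.3 Comparison with the TDC

By Proposition 1, $\lambda(C_d)=\mathbb E\exp(\min_{j\le d}S_j)$. The exponential rate of this quantity is familiar from survival probabilities of branching processes in random environment (Dekking, 1988). Combining it with Theorem 1 gives the following comparison.

**Corollary 1 (MTCM versus TDC).** Suppose that $C$ admits a non-degenerate tail chain. Then

$$\frac1d\log\lambda(C_d)\to\underline\kappa,\qquad\frac1d\log\lambda^*(C_d)\to\bar\kappa,\qquad\underline\kappa\le\bar\kappa\le\underline\kappa/2 .$$

The first inequality is an equality if and only if $\Lambda(\cdot;C)$ is of MO form with $\alpha_1=\alpha_2$. The second is an equality if and only if it is of MO form with $\max(\alpha_1,\alpha_2)=1$.

Thus $\lambda^*(C_d)/\lambda(C_d)$ grows exponentially unless $\Lambda(\cdot;C)$ is a multiple of $\min(x_1,x_2)$. This includes exchangeable $C$, that is, reversible chains. In the other direction, $\lambda^*(C_d)\le\lambda(C_d)^{1/2}e^{o(d)}$, and the exponent $1/2$ cannot be increased.

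## 4. MTCM for parametric chains

If $\Lambda(x_1,x_2;C)=\mathbb E\min(x_1A_1,x_2A_2)$ with $A_1,A_2\ge0$, then (1) gives $\kappa(s)=\log\mathbb E[A_1^sA_2^{1-s}]$; see (5) below. All copulas in this section satisfy the last statement of Proposition 1.

**Example 1 (Survival MO chains).** Here $\Lambda(\boldsymbol x;C_d)=\min_j\alpha_1^{d-j}\alpha_2^{j-1}x_j$. Proposition 3 of Koike et al. (2026b) gives

$$\lambda^*(C_d)=(\alpha_1\alpha_2)^{(d-1)/2},\qquad b_j^*=(\alpha_1/\alpha_2)^{j-(d+1)/2},$$

in agreement with Theorems 1 and 2. Every ratio $\bar\kappa/\underline\kappa\in[1/2,1]$ occurs in this family.

**Example 2 (Clayton and survival Gumbel chains).** Let $r=1/\theta$ for the Clayton copula with parameter $\theta>0$, and $r=-1/\theta$ for the survival Gumbel copula with parameter $\theta>1$. In both cases one can take $A_i=E_i^r/\Gamma(1+r)$ with independent standard exponential variables $E_1,E_2$. Therefore

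$$\kappa(s)=\log\frac{\Gamma(1+rs)\,\Gamma(1+r(1-s))}{\Gamma(1+r)}.$$

For the Clayton copula with $\theta=1$, we have $e^{\kappa(s)}=\pi s(1-s)/\sin(\pi s)$, so

$$\lambda(C_d)^{1/d}\to\frac\pi4\approx0.785,\qquad\lambda^*(C_d)^{1/d}\to\frac{2\pi}{e^2}\approx0.850 .$$

The $d$-dimensional Clayton copula has the same consecutive pairs. Its MTCM and TDC both equal $1/d$, and its maximizer is $\boldsymbol 1_d$ (Koike et al., 2026b, Corollary 1).

For Hüsler–Reiss chains the remainder in Theorem 1 can be sharpened.

**Proposition 3 (Survival Hüsler–Reiss chains).** Let $C$ be the survival Hüsler–Reiss copula, parametrized so that $Y\sim\mathrm N(-\gamma/2,\gamma)$ with $\gamma>0$ fixed. Then $\kappa(s)=-\gamma s(1-s)/2$ and

$$\log\lambda^*(C_d)=-\frac{\gamma d}{12}-a(\gamma d)^{1/3}+O(\log d).$$

In this model $\log\lambda(C_d)=-\gamma d/8+o(d)$, so the ratio of the two rates is $2/3$ for every $\gamma$. The limit shape is the parabola $\gamma(s^2-s+1/6)/2$, and $d^{-2}\xi(\boldsymbol b^*)\to\gamma^2/720$.

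## 5. Conclusion

For a stationary Markov chain with a non-degenerate tail chain, one convex function $\kappa$ describes long runs of extremes. Its minimum is the rate of the TDC, its mean is the rate of the MTCM, its affine length gives the next term, and its centered graph is the limiting direction. Consequently, a constant threshold captures an exponentially small fraction of the maximal tail mass for many standard chains with exchangeable pairs. We have not treated higher-order chains, asymptotically independent chains, or limits in which the threshold and the run length vary together.

## Appendix A. Proofs

Let $W$ be a standard Brownian motion. Let $\beta_t=W_t-tW_1$, $t\in[0,1]$, be the associated bridge, which is independent of $W_1$. For a function $f$ on $[0,1]$, write $f^{(n)}=(f(1/n),f(2/n),\dots,f(1))$. We use three published results.

**(F1)** (Darling, 1983; see Janson, 2007, Equations (16) and (80).) For $t>0$,

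$$L(t):=\mathbb E\exp\Big\{-t\Big(\int_0^1\beta-\min_{[0,1]}\beta\Big)\Big\}=\sqrt{2\pi}\,t\sum_{k\ge1}\exp\big(-2^{-1/3}|a_k|t^{2/3}\big).$$

In particular, $\log L(t)=-at^{2/3}+\log t+O(1)$ for $t\ge1$.

**(F2)** (Mallein, 2015, Lemma 2.3.) For compact intervals $I,I'\subset(0,\infty)$ of positive length,

$$\lim_{t\to\infty}\frac1t\log\inf_{y\in I}\mathbb E\Big[e^{-\int_0^t(y+W)};\ y+W>0\text{ on }[0,t],\ y+W_t\in I'\Big]=-a .$$

The lemma is stated with $\ge0$ in place of $>0$, which changes the event by a null set.

**(F3)** (Prékopa, 1973.) Integrating a log-concave function over some of its variables gives a log-concave function of the others.

The function $D$ is non-negative, convex, positively homogeneous and $2$-Lipschitz in the maximum norm. It is unchanged by permuting the entries or adding a constant to all of them.

### A.1 Proposition 1

(i) Let $g_1,\dots,g_d:(0,\infty]\to[0,1]$ be continuous and zero near $\infty$. Put $f_{t,d}=f_d=g_d$, and for $j<d$ define

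$$f_{t,j}(v)=g_j(v)\,\mathbb E[f_{t,j+1}(U_2/t)\mid U_1=tv],\qquad f_j(v)=g_j(v)\,\mathbb Ef_{j+1}(ve^{-Y}),$$

with $f_{t,j}(v)=0$ if $tv\ge1$. We show by backward induction that $f_{t,j}(v_t)\to f_j(v)$ whenever $t\downarrow0$ and $v_t\to v\in(0,\infty]$. If $v=\infty$, both sides are eventually zero. If $v<\infty$, then given $U_1=tv_t$ the variable $U_2/t$ converges weakly to $ve^{-Y}$ in $(0,\infty]$, and the extended continuous mapping theorem gives the induction step.

The Markov property and dominated convergence now yield

$$\frac1t\,\mathbb E\prod_{j}g_j(U_j/t)=\int_0^{1/t}f_{t,1}(v)\,dv\longrightarrow\int_0^\infty\mathbb E\prod_jg_j(ve^{-S_j})\,dv .$$

Take $g_j$ first between the indicators of $(0,(1-\epsilon)x_j]$ and $(0,x_j]$, and then between those of $(0,x_j]$ and $(0,(1+\epsilon)x_j]$. All limit points of $C_d(t\boldsymbol x)/t$ then lie between $(1\pm\epsilon)\,\mathbb E\min_jx_je^{S_j}$. Let $\epsilon\downarrow0$.

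(ii) Letting $x\to\infty$ in $\mathbb E\min(x,e^Y)=\Lambda(x,1;C)\le1$ gives $\mathbb Ee^Y\le1$. For $p,q\ge0$,

$$s(1-s)\int_0^\infty\min(px,q)\,x^{-1-s}dx=p^sq^{1-s}.\tag{5}$$

By Tonelli's theorem, $\kappa(s)=\log\mathbb Ee^{(1-s)Y}$, which is convex and smooth on $(0,1)$. By dominated convergence, its limits at $0$ and $1$ are $\log\mathbb Ee^Y$ and $\log\mathbb P(Y>-\infty)$. Both are finite and non-positive.

Since $z^2e^{-z}\le1$ for $z\ge0$, the quantity $y^2e^{(1-s)y}$ is at most $s^{-2}e^y$ for $y\ge0$ and at most $(1-s)^{-2}$ for $y<0$. Hence $\kappa''(s)\le\int y^2\,\nu_s(dy)\le K\{s^{-2}+(1-s)^{-2}\}$, which implies (2).

(iii) The first claim follows from (5). If $\kappa''(s)=0$ for some $s$, then $Y$ is almost surely constant on $\{Y>-\infty\}$. By (i), $\Lambda(\cdot;C)$ is then of MO form with $\alpha_1=\mathbb P(Y>-\infty)$ and $\alpha_2=\mathbb Ee^Y$.

For the last statement, take as conditional distribution function the right-continuous modification of $v\mapsto\partial_1^+C(u,v)$. The concave functions $y\mapsto C(uy,ux)/u$ converge to $\Lambda(y,x;C)$ as $u\downarrow0$. So $\partial_1^+C(u,ux)\to G(x):=\partial_1\Lambda(1,x;C)$ whenever this derivative exists. By concavity and homogeneity, it exists for all but countably many $x$. Concavity gives $G(x)\le\Lambda(1,x;C)\le x$, so $U_2/u$ converges weakly in $(0,\infty]$. The limit is not almost surely infinite, because $\Lambda(1,x;C)=\int_0^1G(x/y)\,dy$ does not vanish identically. ∎

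### A.2 Proposition 2

The minimum in Proposition 1(i) is zero unless $Y_1,\dots,Y_{d-1}$ are all finite. On that event, since $\sum_j\log b_j=0$,

$$\min_j(\log b_j+S_j)=\bar S-D(\log\boldsymbol b+\boldsymbol S),\qquad\bar S=\sum_{k=1}^{d-1}(1-k/d)Y_k .$$

The factor $e^{\bar S}$ changes the law of $Y_k$ to $\nu_{k/d}$, with normalizing constant $e^{\kappa(k/d)}$. Under the new law, $\boldsymbol S$ is distributed as $\boldsymbol Z-\boldsymbol\mu$. This proves (3).

Since $D$ ignores additive constants, maximizing over $\mathcal B$ is the same as maximizing over $\boldsymbol x\in\mathbb R^d$. We have $R_d\le1$ because $D\ge0$. For the lower bound, take $\boldsymbol x=\boldsymbol 0$. The inequalities of Jensen and Doob give $\log R_d\ge\mathbb E\min_jZ_j\ge-2(\mathbb EZ_d^2)^{1/2}$. ∎

### A.3 Theorem 1

The first lemma bounds the Gaussian problem for all barriers at once. The averaging resembles that in Corollary 1 of Koike et al. (2026b), with rotations in place of permutations.

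**Lemma 1.** For all $n\ge2$, $t,c>0$ and $\boldsymbol x\in\mathbb R^n$,

$$\mathbb E\,e^{-tD(\boldsymbol x+cW^{(n)})}\le\mathbb E\,e^{-tcD(\beta^{(n)})}.$$

*Proof.* Let $\phi(\boldsymbol y)=\mathbb Ee^{-tD(\boldsymbol y+c\beta^{(n)})}$. Since $D$ is convex and $\beta^{(n)}$ is a linear image of a standard Gaussian vector, $\phi$ is log-concave by (F3).

The $n$ increments of $\beta$ over the grid are exchangeable and sum to zero. Therefore $(\beta_{2/n},\dots,\beta_1,\beta_{1/n})-\beta_{1/n}\boldsymbol 1_n$ has the law of $\beta^{(n)}$, and $\phi$ is invariant under cyclic shifts of $\boldsymbol y$. The average of the $n$ cyclic shifts is $\bar y\boldsymbol 1_n$, so $\phi(\boldsymbol y)\le\phi(\bar y\boldsymbol 1_n)=\phi(\boldsymbol 0)$.

Conditioning on $W_1$, the left side in the lemma equals $\mathbb E\phi(\boldsymbol x+cW_1(l/n)_{l\le n})$, which is at most $\phi(\boldsymbol 0)$. ∎

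The second lemma is used at the two ends of the run.

**Lemma 2.** Let $c>0$, and let $\eta_1,\dots,\eta_{N-1}$ be independent and symmetric with $\operatorname{Var}\eta_k\le c^2/k^2$. Then

$$\mathbb P\Big(\Big|\sum_{k=j}^{N-1}\eta_k\Big|\le32\,c\,j^{-2/3}\text{ for all }1\le j\le N\Big)\ge4^{-N^{1/3}}.$$

*Proof.* Let group $r\ge1$ consist of the indices $k<N$ with $r^3\le k<(r+1)^3$. At most $N^{1/3}$ groups are non-empty. Group $r$ has at most $7r^2$ elements, so its total variance is at most $7c^2/r^4$. Put $H_r=4c/r^2$.

Add the variables in decreasing order of $k$. By Kolmogorov's inequality, with probability at least $1/2$ all partial sums within group $r$ have modulus at most $H_r$. Condition on the groups already added. By symmetry, with probability at least $1/4$ this bound holds and the product of the group total with the previous running sum is non-positive.

Suppose that this happens in every group. Since $H_{r+1}\le H_r$, induction shows that the running sum has modulus at most $H_r$ before and after group $r$, and at most $2H_r$ within it. For $j$ in group $r$ we have $j<8r^3$, so $2H_r\le32cj^{-2/3}$. ∎

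*Proof of Theorem 1.* Since $\kappa$ has bounded variation, $\sum_{k=1}^{d-1}\kappa(k/d)=\bar\kappa d+O(1)$. Put $\sigma=(\kappa'')^{1/2}$. By Proposition 2, it suffices to prove

$$d^{-1/3}\log R_d\to-a\int_0^1\sigma(s)^{2/3}ds.\tag{6}$$

In the MO case $\boldsymbol Z=\boldsymbol 0$ and $R_d=1$. We may therefore assume that $\sigma>0$ on $(0,1)$.

*Step 1: blocks.* For $T>0$, let $n=\lfloor Td^{2/3}\rfloor$ and $T_d=nd^{-2/3}$. For $1\le i\le d-n$, let $X_{d,i}$ be the polygonal process on $[0,1]$ with

$$X_{d,i}(l/n)=d^{-1/3}(Z_{i+l}-Z_i),\qquad l=0,\dots,n.$$

Suppose that $i/d\to s\in(0,1)$. The variances of the $\zeta_k$ involved tend uniformly to $\sigma(s)^2$, and their fourth moments are bounded, because $\kappa$ is smooth near $s$. The invariance principle for triangular arrays gives

$$X_{d,i}\Rightarrow\sigma(s)\sqrt T\,W\quad\text{in the uniform topology on }[0,1].\tag{7}$$

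*Step 2: upper bound.* Consider the blocks $\{i+1,\dots,i+n\}$ with $i\in\{0,n,2n,\dots\}$ and $i+n\le d$. The overall minimum is at most each block minimum, so

$$D(\boldsymbol z)\ge\frac nd\sum_iD(z_{i+1},\dots,z_{i+n}).$$

For $\boldsymbol z=\boldsymbol x+\boldsymbol Z$, the terms on the right depend on disjoint sets of increments. Thus $R_d\le\prod_ir_{d,i}$, where

$$r_{d,i}=\sup_{\boldsymbol x\in\mathbb R^n}\mathbb E\exp\Big\{-\frac ndD\big(\boldsymbol x+(Z_{i+1},\dots,Z_{i+n})\big)\Big\}\le1 .$$

For $i\ge1$, rescaling gives $r_{d,i}=\sup_{\boldsymbol x}\mathbb E\exp\{-T_dD(\boldsymbol x+X_{d,i}^{(n)})\}$.

Let $i/d\to s\in(0,1)$, and realize (7) almost surely by Skorokhod's theorem. Replacing $X_{d,i}$ by its limit changes the last expectation by at most

$$\mathbb E\min\big(1,\,2T\|X_{d,i}-\sigma(s)\sqrt TW\|_\infty\big).$$

This bound tends to zero and does not depend on $\boldsymbol x$. Since $D(\beta^{(n)})\to\int_0^1\beta-\min\beta$ almost surely, Lemma 1 yields

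$$\limsup_{d\to\infty}r_{d,i}\le L\big(\sigma(s)T^{3/2}\big).$$

Let $g_d(s)=-\log r_{d,i}$ for $s\in(i/d,(i+n)/d]$, and let $g_d=0$ on the rest of $(0,1)$. Then $g_d\ge0$ and $-d^{-1/3}\log R_d\ge T_d^{-1}\int_0^1g_d$. By Fatou's lemma,

$$\liminf_{d\to\infty}\big(-d^{-1/3}\log R_d\big)\ge\int_0^1-\frac1T\log L\big(\sigma(s)T^{3/2}\big)\,ds .$$

As $T\to\infty$, the non-negative integrand tends to $a\sigma(s)^{2/3}$ by (F1). A second application of Fatou's lemma proves the upper bound in (6).

*Step 3: lower bound in the middle of the run.* Fix $\delta\in(0,1/4)$ and $\epsilon>0$. Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sigma$ on $[\delta,1-\delta]$, and put $J=(\tfrac12\sigma_-^{2/3},\,3\sigma_+^{2/3})$. Define

$$Q(v,y)=\mathbb E\Big[e^{-\int_0^T(y+vW)};\ y+vW>0\text{ on }[0,T],\ y+vW_T\in J\Big].$$

By Brownian scaling, this is the expectation in (F2) with time $Tv^{2/3}$, starting point $yv^{-2/3}$ and target set $v^{-2/3}J$. For $v\in[\sigma_-,\sigma_+]$ and $y\in\overline J$, the starting point lies in a fixed compact subset of $(0,\infty)$, and the target contains $[1,2]$. We can therefore fix $T$ so large that, for all such $v$ and $y$,

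$$Q(v,y)\ge\exp\{-(a+\epsilon)Tv^{2/3}\}.$$

The discrete counterpart is

$$Q_d(i,y)=\mathbb E\Big[\exp\Big\{-\frac{T_d}n\sum_{l=1}^n\big(y+X_{d,i}(l/n)\big)\Big\};\ y+X_{d,i}>0\text{ on }[0,1],\ y+X_{d,i}(1)\in J\Big].$$

The constraints define an open set of paths. By (7), Skorokhod's theorem and Fatou's lemma, $\liminf Q_d(i,y_d)\ge Q(\sigma(s),y)$ along any sequence with $i/d\to s\in[\delta,1-\delta]$ and $y_d\to y\in\overline J$. By compactness, for all large $d$,

$$Q_d(i,y)\ge\exp\{-(a+2\epsilon)T\sigma(i/d)^{2/3}\}\quad\text{whenever }\delta d\le i\le(1-\delta)d,\ y\in J.\tag{8}$$

Let $i_h=\lceil\delta d\rceil+hn$, and let $M$ be the first index with $i_M\ge(1-\delta)d$. For large $d$ we have $i_M<d$. Fix $y_0\in J$ and put

$$V_j=y_0d^{1/3}+Z_j-Z_{i_0},\qquad i_0<j\le i_M .$$

Let $G$ be the event that all these $V_j$ are positive and that $d^{-1/3}V_{i_h}\in J$ for $h=1,\dots,M$. Conditioning successively at $i_{M-1},\dots,i_0$ and using (8) gives

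$$\log\mathbb E\Big[\exp\Big(-\frac1d\sum_{i_0<j\le i_M}V_j\Big);G\Big]\ge-(a+2\epsilon)\,T\sum_{h=0}^{M-1}\sigma(i_h/d)^{2/3}.\tag{9}$$

The points $i_h/d$ have spacing $T_dd^{-1/3}$. Hence the right side is $-(a+2\epsilon+o(1))\,d^{1/3}\int_\delta^{1-\delta}\sigma^{2/3}$.

*Step 4: the ends.* Let $(\zeta_k')$ be an independent copy of $(\zeta_k)$, and let $K_1=32\sqrt{8K}$. Complete the vector $\boldsymbol V$ by

$$V_j=\sum_{k=j}^{i_0-1}(\zeta_k'-\zeta_k)+K_1d\,j^{-2/3},\qquad j\le i_0,$$

$$V_j=V_{i_M}+\sum_{k=i_M}^{j-1}(\zeta_k-\zeta_k')+K_1d\,(d+1-j)^{-2/3},\qquad j>i_M .$$

Then $\boldsymbol V=\boldsymbol x'+\boldsymbol Z-Z_{i_0}\boldsymbol 1_d$, where $\boldsymbol x'$ depends only on $(\zeta_k')$. Conditioning on $(\zeta_k')$ shows that $R_d\ge\mathbb Ee^{-D(\boldsymbol V)}$.

By (2), both $\zeta_k'-\zeta_k$ and $\zeta_{d-k}-\zeta_{d-k}'$ have variance at most $8Kd^2/k^2$ for $k\le d/2$. Apply Lemma 2 to these two sequences with $c=\sqrt{8K}\,d$, taking $N=i_0$ and $N=d+1-i_M$, respectively. In both cases $N\le\delta d+1$. Each of the two resulting events has probability at least $4^{-(\delta d+1)^{1/3}}$. These events and the variables in (9) depend on three disjoint sets of increments, so they are independent.

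On the intersection of the two events with $G$, all $V_j$ are non-negative, and hence $D(\boldsymbol V)\le\bar V$. On the same event,

$$\frac1d\sum_{j\le i_0\text{ or }j>i_M}V_j\le4K_1\sum_{j\le\delta d+1}j^{-2/3}+3\delta\sigma_+^{2/3}d^{1/3}\le12K_1(\delta d+1)^{1/3}+3(4K\delta d)^{1/3},$$

where we used $\sigma_+^2\le4K/\delta^2$. Together with (9), this gives

$$\liminf_{d\to\infty}d^{-1/3}\log R_d\ge-(a+2\epsilon)\int_0^1\sigma^{2/3}-\big\{12K_1+3(4K)^{1/3}+2\log4\big\}\delta^{1/3}.$$

Letting $\epsilon,\delta\downarrow0$ completes the proof of (6). ∎

### A.4 Theorem 2

Implied constants in this proof depend only on $C$. Fix $j$, and put $\tau=\min(j,d+1-j)/d$ and $s_k=k/d$. For every $\boldsymbol z\in\mathbb R^d$,

$$z_j-\bar z=\sum_{k=1}^{d-1}c_k(z_{k+1}-z_k),\qquad c_k=s_k-\mathbb 1\{k\ge j\}.\tag{10}$$

The ratio $|c_k|/\{s_k(1-s_k)\}$ equals $d/k$ for $k\ge j$ and $d/(d-k)$ for $k<j$. Therefore

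$$\frac{|c_k|}{s_k(1-s_k)}\le\frac1\tau,\qquad\sum_{k=1}^{d-1}\frac{c_k^2}{s_k^2(1-s_k)^2}\le\frac{4d}\tau.\tag{11}$$

*Step 1: every coordinate attains the minimum often enough.* This is a one-sided version of the balance condition in Proposition 2(v) of Koike et al. (2026b), and it needs no differentiability. By (3), the vector $\boldsymbol x=\log\boldsymbol b^*-\boldsymbol\mu$ attains $R_d$. Put $\boldsymbol z=\boldsymbol x+\boldsymbol Z$, and let $\boldsymbol e_j$ be the $j$th unit vector. The right derivative of $h\mapsto e^{-D(\boldsymbol z-h\boldsymbol e_j)}$ at $0$ is

$$e^{-D(\boldsymbol z)}\big(1/d-\mathbb 1\{z_j=\min_iz_i\}\big),$$

and the difference quotients are bounded. By optimality its expectation is non-positive, that is,

$$\mathbb E\big[e^{-D(\boldsymbol z)};\ z_j=\min_iz_i\big]\ge R_d/d .$$

Let $\omega=\log(2d/R_d)$, which is $O(d^{1/3})$ by (6). The event $\{D(\boldsymbol z)>\omega\}$ contributes at most $e^{-\omega}=R_d/(2d)$ to the left side. So, with probability at least $e^{-\omega}$, we have both $z_j=\min_iz_i$ and $D(\boldsymbol z)\le\omega$. These imply $|z_j-\bar z|\le\omega$, whence

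$$\mathbb P\big(|Z_j-\bar Z|\ge|x_j-\bar x|-\omega\big)\ge e^{-\omega}.\tag{12}$$

*Step 2: concentration.* Let $|t|\le s_k(1-s_k)/2$. Between $s_k$ and $s_k-t$, the function $s(1-s)$ is at least $s_k(1-s_k)/2$. Taylor's formula and (2) give

$$\log\mathbb Ee^{t\zeta_k}=\kappa(s_k-t)-\kappa(s_k)+t\kappa'(s_k)\le\frac{2Kt^2}{s_k^2(1-s_k)^2}.$$

By (10) and (11), it follows that $\log\mathbb Ee^{\pm\theta(Z_j-\bar Z)}\le8K\theta^2d/\tau$ for $0<\theta\le\tau/2$. Markov's inequality and (12) then yield

$$|x_j-\bar x|\le\omega+\frac{8K\theta d}\tau+\frac{\omega+\log2}\theta .$$

With $\theta=\frac12\min(\tau,\tau^{1/2}d^{-1/3})$, we obtain

$$|x_j-\bar x|=O\big(d^{2/3}\tau^{-1/2}+d^{1/3}\tau^{-1}\big)=O\big(d(\varepsilon_j^{1/2}+\varepsilon_j)\big).\tag{13}$$

*Step 3: the deterministic part.* Write $\kappa_k=\kappa(k/d)$. By convexity,

$$0\le d(\kappa_{k+1}-\kappa_k)-\kappa'(s_k)\le d(\kappa_{k+1}-2\kappa_k+\kappa_{k-1}).$$

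Summation by parts and $\kappa\le0$ give

$$\sum_{k=1}^{d-1}k(d-k)(\kappa_{k+1}-2\kappa_k+\kappa_{k-1})=(d-1)(\kappa_0+\kappa_d)-2\sum_{k=1}^{d-1}\kappa_k\le2d|\underline\kappa| .$$

Apply (10) to the vector $(d\kappa_i-\mu_i)_{i\le d}$ and use the first bound in (11). This shows that

$$\Big|\mu_j-\bar\mu-\Big(d\kappa_j-\sum_{i=1}^d\kappa_i\Big)\Big|\le\frac{2|\underline\kappa|}\tau .$$

Now $\sum_{i=1}^d\kappa_i=\bar\kappa d+O(1)$ and $\log b_j^*=(x_j-\bar x)+(\mu_j-\bar\mu)$. Thus (4) follows from (13).

Finally, $d^{-1}\sum_j(\varepsilon_j+\varepsilon_j^2)=O(d^{-2/3}\log d+d^{-1/3})$. The errors in (4) therefore tend to zero in mean square over $j$, which gives the limit of $d^{-2}\xi(\boldsymbol b^*)$. ∎

### A.5 Corollary 1

For $s\in(0,1)$, let $\mathbb E_s$ denote expectation when the $Y_k$ are independent with law $\nu_s$. Then

$$\lambda(C_d)=e^{(d-1)\kappa(s)}\,\mathbb E_s\exp\Big\{\min_{j\le d}S_j-(1-s)S_d\Big\}.$$

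The expression in braces is non-positive, so $\log\lambda(C_d)\le(d-1)\underline\kappa$. By the inequalities of Jensen and Doob,

$$\liminf_{d\to\infty}\frac1d\log\lambda(C_d)\ge\kappa(s)-\max\{s\kappa'(s),\,-(1-s)\kappa'(s)\}.$$

If $\kappa'$ has a zero in $(0,1)$, take $s$ to be that zero. If $\kappa'>0$ throughout, let $s\downarrow0$ and use $0<\kappa'(s)\le\kappa'(1/2)$ for $s\le1/2$. If $\kappa'<0$ throughout, let $s\uparrow1$ in the same way. In each case the lower bound becomes $\underline\kappa$. The second limit follows from Theorem 1.

We have $\underline\kappa\le\bar\kappa$, with equality exactly when $\kappa$ is constant. Next, let $s_0$ minimize $\kappa$. Since $\kappa$ is convex and non-positive, on $(0,1)$ it lies below the polygon through $(0,0)$, $(s_0,\underline\kappa)$ and $(1,0)$. Hence $\bar\kappa\le\underline\kappa/2$, and equality forces $\kappa''$ to vanish somewhere.

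By Proposition 1(iii), equality in either bound requires the MO form. For that form $\bar\kappa=\frac12\log(\alpha_1\alpha_2)$ and $\underline\kappa=\log\min(\alpha_1,\alpha_2)$, which gives the stated cases. ∎

### A.6 Proposition 3

The formula for $\kappa$ follows from Proposition 1(ii), and $\sum_{k=1}^{d-1}\kappa(k/d)=-\gamma(d-1/d)/12$. Every $\zeta_k$ is $\mathrm N(0,\gamma)$. With $c=\sqrt{\gamma d}$, the increments of $\boldsymbol Z$ therefore have the law of those of $cW^{(d)}$. We must show that $\log R_d=-ac^{2/3}+O(\log d)$.

*Upper bound.* Lemma 1 gives $R_d\le\mathbb Ee^{-cD(\beta^{(d)})}$. Let $\rho$ be the difference between $\beta$ and its polygonal interpolation on the grid of mesh $1/d$. It consists of $d$ independent Brownian bridges of length $1/d$, is independent of $\beta^{(d)}$, and satisfies $\mathbb E\|\rho\|_\infty=O(\sqrt{(\log d)/d})$. Since $\beta_0=\beta_1$,

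$$\int_0^1\beta-\min\beta\le D(\beta^{(d)})+2\|\rho\|_\infty .$$

By independence and Jensen's inequality, $L(c)\ge R_d\exp(-2c\,\mathbb E\|\rho\|_\infty)$. The upper bound now follows from (F1).

*Lower bound.* For every $u\in[0,1]$, the increments of $(cW_{(j-u)/d})_{j\le d}$ have the law of those of $\boldsymbol Z$. Hence

$$R_d\ge\mathbb E\exp\Big\{-c\Big(\frac1d\sum_{j=1}^dW_{(j-u)/d}-\min_{[0,1]}W\Big)\Big\}.$$

Average over $u$, apply Jensen's inequality, and rescale time to $[0,t]$ with $t=c^{2/3}$. This gives

$$R_d\ge\mathbb E\exp\Big\{-\int_0^t\big(W-\min_{[0,t]}W\big)\Big\}\ge\mathbb E\Big[e^{-\int_0^t(1+W)};\ 1+W>0\text{ on }[0,t]\Big].$$

The function $\varphi(y)=\operatorname{Ai}(2^{1/3}y+a_1)$ is bounded and positive on $(0,\infty)$, vanishes at $0$, and satisfies $\varphi''/2=(y-a)\varphi$. By Itô's formula, the process $r\mapsto e^{ar-\int_0^r(1+W)}\varphi(1+W_r)$, stopped when $1+W$ hits zero, is a bounded martingale on $[0,t]$. The last expectation is therefore at least $e^{-at}\varphi(1)/\sup_{y>0}\varphi(y)$. ∎
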